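# Limits of mode-dependent deadbeat observers for switched-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the deadbeat observer transformation from a switched-linear system to a switched ARX model can be improved when the observer uses one gain per submodel. Bencherki, Türkay, and Akçay showed that the horizon $2n-1$ suffices for minimal submodels of order $n$ and dwell time $\delta\ge n$. For $1\le\delta<n$, we prove that whenever such an observer is deadbeat, its horizon is at most
$$(2\delta-1)n-\delta(\delta-1).$$
A single-input/single-output system with $n+1$ stable and minimal submodels attains this value, and no time-varying gain does better on it. Losing one sample of dwell time thus moves the worst case from $2n-1$ to $n^2-2$. For multi-output systems with $\delta\ge n$, a polynomial-time algorithm finds gains whose horizon is within a factor $3/2$ of the best mode-dependent one. Achieving any smaller constant factor is NP-hard. For each fixed $\delta\ge2$, deciding whether mode-dependent deadbeat gains exist is complete for the existential theory of the reals, even if no observability index exceeds $\delta+1$. In both hardness results, the numbers of outputs and submodels grow with $n$.

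**AMS:** 93B30, 93B07, 93C30, 15A30, 68Q17.

## 1 Introduction

A switched-linear system (SLS) is a state-space model whose matrices jump among finitely many submodels, or modes. When its state is not measured, identification often proceeds through a switched auto-regressive with exogenous input (SARX) model. A deadbeat observer provides the link. If the observer forgets its initial state after $\tau$ steps, the output is a regression on the last $\tau$ inputs and outputs. This horizon $\tau$ fixes the number of parameters to be estimated.

Bencherki, Türkay, and Akçay [4] built an identification scheme on this link. Their Lemma 3.1 assigns one deadbeat gain to each submodel of a single-input/single-output (SISO) system of order $n$, and gives $\tau\le2n-1$ if the dwell time is at least $n$. They show that the construction can fail under faster switching. They also point to the difficulty of minimizing $\tau$ and propose an extension to multiple outputs. We study what remains of the lemma under shorter dwell times, and how much of its horizon an efficient design can save.

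### 1.1 Related work

Observer-based identification of time-varying systems was developed in [7]. Switched state-space models with an SARX representation were characterized in [10]. Decidability of observability along all switching sequences was proved in [2], and deadbeat observers for parameter-varying systems were designed in [6].

Under arbitrary switching, Levitzki's theorem [13] shows that a finite horizon is at most $n$. A polynomial-time test of deadbeat stability under automaton-constrained switching was given in [11]. For $\sigma$ submodels and dwell time $\delta$, counting dimensions at the nodes of the automaton bounds the horizon by $n\sigma\delta$. Applying Levitzki's theorem to whole segments gives $(n-1)^2+2\delta-1$. To our knowledge, the exact value for $1<\delta<n$ was not known. The length estimates in [8] concern switching sequences chosen by the designer, whereas ours must hold for all admissible sequences.

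The closest design result is that of Picchiotti, Alves Lima, and Girard [12]. They compute mode-dependent deadbeat feedback under arbitrary switching by a subspace recursion, and transposition turns it into an observer design. We show that this tractability ends at dwell time two. Stabilization by static output feedback is NP-hard, with bounded gains [5] and without bounds [1]. In our problems the gains are unconstrained and each submodel is easy on its own.

### 1.2 Motivation for mode-dependent gains

An observer with one gain per submodel needs no record of past switches. It is the observer used in [4], and its SARX parameters become constant within each long segment. With one output, the deadbeat gain of each submodel is unique. With several outputs there is usually a choice, and coordinating the choices can shorten the horizon.

### 1.3 Contributions

All three results concern minimal submodels and mode-dependent gains.

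1. For $1\le\delta<n$, the largest finite horizon is exactly $(2\delta-1)n-\delta(\delta-1)$ (Theorem 3.1).
2. For $\delta\ge n$, designing each submodel separately guarantees a factor two over the optimal horizon. We obtain $3/2$ (Theorem 4.1). With the number of outputs unrestricted, no polynomial-time algorithm guarantees a smaller constant unless $\mathrm P=\mathrm{NP}$ (Theorem 5.1).
3. Deadbeat gains exist if all observability indices are at most $\delta$. If the indices may reach $\delta+1$, with $\delta\ge2$ and the number of outputs unrestricted, existence is as hard as solving real polynomial equations (Theorem 5.2).

### 1.4 Organization of the paper

Section 2 states the problem. Section 3 determines the worst-case horizon, and Section 4 presents the design algorithm. Section 5 contains the hardness results. Examples and conclusions follow in Sections 6 and 7. The lemmas are proved in the appendices.

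## 2 Problem statement for the deadbeat transformation

Consider the SLS
$$x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k),\tag{1}$$
where $x(k)\in\mathbb R^n$ and $\varphi:\mathbb Z\to\{1,\dots,\sigma\}$. The sequence $\varphi$ has *dwell time* $\delta$ if consecutive switches are at least $\delta$ samples apart.

**Assumption 2.1.** Every submodel $(A_l,B_l,C_l,D_l)$ is stable and minimal.

For gains $G=(G_1,\dots,G_\sigma)$, put
$$N_l=A_l+G_lC_l,\qquad \Phi_{\rm o}(k,j)=N_{\varphi(k-1)}\cdots N_{\varphi(j)}.$$
As $G_l$ varies, $N_l$ ranges over all matrices that agree with $A_l$ on $\ker C_l$.

A *run* in a product of the $N_l$ is a maximal string of factors with the same index. A product is *admissible* if every run other than the first and the last has length at least $\delta$. These are exactly the products $\Phi_{\rm o}(k,j)$ that occur under dwell time $\delta$.

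**Definition 2.1.** The horizon $\tau_\delta(G)$ is the least $\tau$ such that all admissible products of length $\tau$ vanish. It is $\infty$ if there is no such $\tau$. The gains are *deadbeat* if $\tau_\delta(G)<\infty$. The optimal horizon is $\tau_\delta^*=\min_G\tau_\delta(G)$.

Gains with horizon $\tau$ give the SARX model of order $\tau$
$$y(k)=D_{\varphi(k)}u(k)+\sum_{j=k-\tau}^{k-1}C_{\varphi(k)}\Phi_{\rm o}(k,j+1)\Big[(B_{\varphi(j)}+G_{\varphi(j)}D_{\varphi(j)})u(j)-G_{\varphi(j)}y(j)\Big].$$

**Problem 2.1.** Under Assumption 2.1, find the largest finite value of $\tau_\delta(G)$ for given $n$ and $\delta$. Determine how closely $\tau^*_\delta$ can be approached in polynomial time.

In statements on complexity, the system matrices are rational. Constant switching is admissible, so deadbeat gains make every $N_l$ nilpotent. We often use the fact that, for nilpotent $N$, the nonzero vectors among $v,Nv,N^2v,\dots$ are linearly independent.

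## 3 The horizon under short dwell times

We begin with the triangular form familiar from Levitzki's theorem. Under a dwell time, it applies only to high powers of the $N_l$.

**Lemma 3.1.** The gains $G$ are deadbeat if and only if there is an ordered basis in which every $N_l^m$ with $m\ge\delta$ is strictly upper triangular.

*Proof.* Given in Appendix A.

For such a basis, let $F_s$ be the span of its first $s$ members, with $F_0=\{0\}$. The *level* $\operatorname{lev}v$ is the least $s$ with $v\in F_s$. Every run of length at least $\delta$ lowers the level of each nonzero vector.

### 3.1 Upper bound

Let $1\le\delta<n$. For $2\le s\le n$, define
$$\begin{aligned}\omega_s&=1+\min\{\delta-1,s-2\}+\min\{\delta-1,n-s\}\\&=\min\{2\delta-1,\ n-1,\ s+\delta-2,\ n-s+\delta\}.\end{aligned}\tag{2}$$
Note that $\omega_s\ge\delta$. The next lemma bounds the length of a run by the levels it uses up.

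**Lemma 3.2.** Suppose that $N^a$ is strictly upper triangular for all $a\ge\delta$. If $m\ge\delta$, $\operatorname{lev}v=s$, and $\operatorname{lev}N^mv=s'\ge1$, then $m\le\omega_{s'+1}+\dots+\omega_s$.

*Proof.* Given in Appendix B.

Take a nonzero admissible product for deadbeat gains. Discard each of its two end runs that is shorter than $\delta$. This removes at most $2(\delta-1)$ factors. Follow a vector that the remaining product does not annihilate. Its level falls with each run, so Lemma 3.2 bounds the remaining length by $\sum_s\omega_s$.

To evaluate the sum, let $\mu=\min\{\delta-1,n-1-\delta\}$. Then $\omega_s-\delta=\min\{\mu,s-2,n-s\}$. For $1\le i\le\mu$, this is at least $i$ for exactly $n-1-2i$ values of $s$. Hence
$$\sum_{s=2}^n(\omega_s-\delta)=\mu(n-2-\mu)=(\delta-1)(n-1-\delta).$$
The horizon is therefore at most
$$1+2(\delta-1)+\sum_{s=2}^n\omega_s=(2\delta-1)n-\delta(\delta-1)=:H(n,\delta).\tag{3}$$

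### 3.2 An extremal SISO system

Let $e_1,\dots,e_n$ be the standard basis. Given a permutation $\pi$ of $\{1,\dots,n\}$, call $\pi(s)$ the *height* of $e_s$, and define a submodel as follows.

- $A$ maps each basis vector to the one whose height is one less, and annihilates the vector of height one.
- $B$ is the vector of height $n$.
- $C$ reads the coordinate of height one.

This submodel is a delay line, so it is stable and minimal. All powers $A^m$ with $m\ge\delta$ are strictly upper triangular provided that
$$\pi(s)-\pi(s')<\delta\qquad\text{whenever }s<s'.\tag{4}$$

For $l=1,\dots,n+1$, form $(\pi_l(1),\dots,\pi_l(n))$ by concatenating two lists, skipping a list if it is empty:

- $1,\dots,l-1$, with the entry $l-1-\min\{\delta-1,l-2\}$ moved to the end;
- $l,\dots,n$, with the entry $l+\min\{\delta-1,n-l\}$ moved to the front.

Each moved entry passes only entries that differ from it by less than $\delta$, so (4) holds. Let $(A_l,B_l,C_l)$ be the corresponding submodel, and set $D_l=l$ to make the transfer functions distinct. By Lemma 3.1, the zero gains are deadbeat.

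For $2\le l\le n$, equation (2) gives $\pi_l(l)-\pi_l(l-1)=\omega_l$. Moreover, $\pi_{n+1}(n)=n-\delta+1$ and $\pi_1(1)=\delta$. Thus
$$A_{n+1}^{\delta-1}B_{n+1}=e_n,\qquad A_l^{\omega_l}e_l=e_{l-1},\qquad C_1A_1^{\delta-1}e_1=1.$$

Keep submodel $n+1$ active for $k<\delta-1$. Then activate $l=n,n-1,\dots,2$ for $\omega_l$ samples each, and submodel $1$ from there on. This sequence has dwell time $\delta$.

Apply a unit impulse at $k=-1$ to the system at rest, so that $x(0)=B_{n+1}$. With $H=H(n,\delta)$, the states $x(0),\dots,x(H-1)$ are all basis vectors. For $0\le k\le H-2$, the next state is nonzero, so $x(k)$ does not have height one in the active submodel. Therefore
$$y(0)=\dots=y(H-2)=0,\qquad y(H-1)=1.$$
The zero trajectory has the same inputs on $[0,H-1]$ and the same outputs on $[0,H-2]$. These data thus determine neither $x(H-1)$ nor $y(H-1)$. We have proved the following.

**Theorem 3.1.** Let $1\le\delta<n$.

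(a) For any numbers of submodels and outputs, all deadbeat gains satisfy $\tau_\delta(G)\le(2\delta-1)n-\delta(\delta-1)$.

(b) Equality holds for a SISO system with $n+1$ submodels satisfying Assumption 2.1. This system has no deadbeat observer of smaller horizon and no SARX representation of smaller order, even if the gains or the SARX coefficients are arbitrary functions of time and of the whole switching sequence.

## 4 Near-optimal gains under long dwell times

For $\delta\ge n$, an interior run of a nilpotent matrix is zero. The horizon is then independent of $\delta$, and we write $\tau(G)$ and $\tau^*$. Explicitly,
$$\tau(G)\le\tau\iff N_i^aN_j^b=0\ \text{ for all } i,j\text{ and all }a,b\ge0\text{ with }a+b=\tau.\tag{5}$$

For a subspace $W$, let $T_l(W)=A_l(W\cap\ker C_l)$. This operation preserves inclusions, and $T_l(W)\subseteq N_lW$ for every gain. We need a standard construction from geometric control [3], whose feedback form is used in [12].

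**Lemma 4.1.** Let $\mathbb R^n=W_0\supseteq\dots\supseteq W_t=\{0\}$ satisfy $T_l(W_{b-1})\subseteq W_b$ for all $b$. Then one gain $G_l$ achieves $N_lW_{b-1}\subseteq W_b$ for all $b$.

*Proof.* Given in Appendix C.

Let $\rho$ be the least integer with $T_l^\rho(\mathbb R^n)=\{0\}$ for all $l$. It exceeds neither the largest observability index nor $\tau^*$. The choice $W_b=T_l^b(\mathbb R^n)$ gives $N_l^\rho=0$, and hence a horizon of at most $2\rho-1\le2\tau^*-1$ whenever $\delta\ge\rho$. This is the multi-output form of the argument in [4].

To improve on it, each gain must account for the errors left by the other submodels. Define
$$R_b=\sum_jT_j^b(\mathbb R^n),\qquad K_0^l=\mathbb R^n,\qquad K_b^l=R_b+T_l(K_{b-1}^l).\tag{6}$$
By induction, both sequences decrease with $b$.

Suppose that some gains have horizon $\tau$. We have $R_b\subseteq\sum_j\operatorname{range}N_j^b$ and $T_l(K^l_{b-1})\subseteq N_lK^l_{b-1}$. Induction and (5) give $N_l^{\tau-b}K_b^l=\{0\}$ for $0\le b\le\tau$. In particular, $K_\tau^l=\{0\}$. The least $t$ with $K_t^l=\{0\}$ for all $l$ therefore satisfies $t\le\tau^*$.

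| **Algorithm 1. Joint design of the gains** |
|---|
| **Inputs:** $(A_l,C_l)$ for $1\le l\le\sigma$ |
| 1: Run (6) up to the least $t$ with $K_t^l=\{0\}$ for all $l$ |
| 2: Put $p=\lfloor t/2\rfloor$ |
| 3: Put $W_b^l=K_b^l$ for $b\le p$, and $W_b^l=T_l(W_{b-1}^l)$ for $p<b\le t$ |
| 4: Obtain $G_l$ by applying Lemma 4.1 to $W_0^l,\dots,W_t^l$ |
| **Output:** $G$ |

The spaces $W_b^l$ decrease, since $T_l(K_p^l)\subseteq K_{p+1}^l\subseteq K_p^l$ and $T_l$ preserves inclusions. They also satisfy $T_l(W_{b-1}^l)\subseteq W_b^l\subseteq K_b^l$. Step 4 is thus valid and gives $N_l^t=0$.

Now let $a+b=t+p$. If $a\ge t$ or $b\ge t$, then $N_i^aN_j^b=0$. Otherwise $s=b-p$ satisfies $1\le s\le t-1-p\le p$, and
$$\operatorname{range}N_j^b\subseteq W_{p+s}^j\subseteq T_j^s(\mathbb R^n)\subseteq R_s\subseteq K_s^i=W_s^i.$$
The last space is annihilated by $N_i^{t-s}=N_i^a$. By (5), the horizon is at most $t+p$.

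There are at most $2n-1$ iterations. Unrolling the recursions expresses each subspace as a projection of the solution space of a polynomial-size linear system. The coefficients of that system are $0$, $\pm1$, and input entries. Reduced echelon bases therefore have polynomial bit size throughout. This establishes the following result.

**Theorem 4.1.** Under Assumption 2.1 and $\delta\ge n$, Algorithm 1 runs in polynomial time and returns gains with $\tau(G)\le\lfloor3\tau^*/2\rfloor$.

## 5 Hardness of the gain design

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to solvability of integer polynomial equations over the reals. It contains NP; see [9]. Introducing a variable for each intermediate result reduces any such system to equations of the forms
$$x=1,\qquad x+y=z,\qquad xy=z.\tag{7}$$

### 5.1 An algebraic problem and a class of submodels

Let $\varepsilon_1,\dots,\varepsilon_r$ be the standard basis of $M=\mathbb R^r$.

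**Problem 5.1.** Given finitely many pairs $(\alpha_j,\beta_j)$, each consisting of two linearly independent rational vectors in $M$, decide whether there are real numbers $\lambda_j$ with
$$\operatorname{span}\{\alpha_j-\lambda_j\beta_j: j\}\cap\operatorname{span}\{\varepsilon_1,\varepsilon_2\}=\{0\}.\tag{8}$$

Condition (8) says that some linear map to $\mathbb R^2$ annihilates the first space and sends $\varepsilon_1,\varepsilon_2$ to the unit vectors. Equivalently, there are $w_1,w_2\in M$, with first two entries $(1,0)$ and $(0,1)$ respectively, such that
$$(\alpha_j-\lambda_j\beta_j)^Tw_i=0\qquad\text{for }i=1,2\text{ and all }j.\tag{9}$$

**Lemma 5.1.** Problem 5.1 is $\exists\mathbb R$-hard.

*Proof.* Given in Appendix D.

We specify a submodel by a list of *chains* $v_1\to v_2\to\dots\to v_m$, whose members are rational and jointly linearly independent. Complete the members to a basis by adding chains with one member. Let $A$ follow the arrows and annihilate the last member of each chain. Let $C$ read the coordinates of these last members, padded with zero rows to a common size. Put $B=I$ and $D=0$.

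This submodel is stable and minimal. Its observability index is the largest number of members in a chain. The members with an outgoing arrow span $\ker C$. Consequently, **the matrices $A+GC$ are exactly the matrices that follow all the arrows.**

### 5.2 The factor 3/2 is optimal

Fix an integer $h\ge3$ and an instance of Problem 5.1. Take the state space
$$\operatorname{span}\{e_0,\dots,e_{2h}\}\oplus M\oplus Z,$$
where $Z$ has basis $z_1,\dots,z_r$. Define $J:M\to Z$ by $J\varepsilon_i=z_i$. For each $j$, let $M_j=\{\alpha_j,\beta_j\}^\perp\subseteq M$, and choose a rational $a_j\in M$ with $\alpha_j^Ta_j=1$ and $\beta_j^Ta_j=0$. There are three types of submodels.

**Type I**, one for each $1\le i\le r$:
$$e_0\to\dots\to e_{2h}\to z_i.$$

**Type II**, one for each $j$:
$$a_j\to e_0\to\dots\to e_{2h};\qquad v\to Jv\quad\text{for $v$ in a rational basis of }M_j.$$

**Type III**, a single submodel:
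$$e_0\to\dots\to e_{h-1};\qquad e_{h-1}+z_1\to\varepsilon_1;$$
$$\varepsilon_1+z_2\to\varepsilon_2\to e_h\to\dots\to e_{2h};\qquad\varepsilon_i\to z_i\quad(i\ge3).$$

If the horizon is short, Type I forces all submodels to annihilate $Z$ early. Type III must then join its first three chains through two vectors, and Type II tests these vectors against (9).

**Lemma 5.2.** If the instance is solvable, then $\tau^*\le2h+4$. If $\tau^*\le3h+1$, then the instance is solvable.

*Proof.* Given in Appendix E.

The construction takes polynomial time, and $(3h+2)/(2h+4)\to3/2$. The horizon of given rational gains can be evaluated in polynomial time from (5). We obtain the counterpart of Theorem 4.1.

**Theorem 5.1.** Consider multi-output systems satisfying Assumption 2.1, with $\delta\ge n$. For each fixed $h\ge3$, it is $\exists\mathbb R$-hard to distinguish $\tau^*\le2h+4$ from $\tau^*\ge3h+2$. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\tau(G)\le c\,\tau^*$ for a constant $c<3/2$.

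**Remark 5.1.** Suppose it is known that $\tau^*\le\tau$ for an even $\tau\ge10$. Algorithm 1 achieves the horizon $3\tau/2$, while achieving $3\tau/2-5$ is NP-hard.

### 5.3 Existence of deadbeat gains

Fix $\delta\ge2$ and an instance of Problem 5.1. Put
$$U=M\oplus\operatorname{span}\{s_1,\dots,s_{\delta-1},\xi\}.$$
The state space is the direct sum of $U$ and the span of the further basis vectors
$$p_1,\dots,p_\delta,\quad q_1,\dots,q_{\delta-1},\quad g_1,\dots,g_r.$$
We also denote these further vectors, in this order, by $o_1,\dots,o_m$. Thus $o_1=p_1$.

**Order submodels.** There is one for each pair $(v,v')$ in the list
$$(o_{i+1},o_i),\quad(o_1,\varepsilon_i),\quad(\varepsilon_2,\varepsilon_1),\quad(\varepsilon_1,\xi),\quad(\xi,s_i),$$
where $i$ takes all applicable values. It consists of one chain from $v$ to $v'$ through $\delta-1$ distinct vectors $o_i\notin\{v,v'\}$.

**Pair submodels.** There is one for each $(\alpha,\beta)=(\alpha_j,\beta_j)$. Complete $\alpha,\beta$ to a rational basis of $M$ by $v_1,\dots,v_{r-2}$, and take the chains
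$$p_1\to\dots\to p_\delta;\qquad\xi+p_\delta\to q_1\to\dots\to q_{\delta-1}\to\alpha;$$
$$s_1\to\dots\to s_{\delta-1}\to\beta;\qquad v_i\to g_i\quad(1\le i\le r-2).$$

No chain has more than $\delta+1$ members.

**Lemma 5.3.** This SLS has deadbeat gains for dwell time $\delta$ if and only if the instance is solvable.

*Proof.* Given in Appendix F.

The existence problem also belongs to $\exists\mathbb R$. Every integer at least $\delta$ is a sum of integers in $[\delta,2\delta-1]$. By Lemma 3.1, it thus suffices to seek gains and matrices $P,Q$ with $QP=I$ such that $QN_l^aP$ is strictly upper triangular for $\delta\le a<2\delta$. These are polynomial equations of polynomial size. Together with Lemma 5.1, this gives the following.

**Theorem 5.2.** For each fixed $\delta\ge2$, deciding whether a multi-output SLS has $\tau_\delta^*<\infty$ is $\exists\mathbb R$-complete. This holds even under Assumption 2.1 with all observability indices at most $\delta+1$.

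Three neighboring cases are easy. If the indices are at most $\delta$, gains exist by Section 4. If $\delta=1$, the transposed recursion of [12] decides the question. With one output, the nilpotent $N_l$ are unique and can be tested by the recursion in Appendix A.

## 6 Numerical examples

For $n=10$, Theorem 3.1 and [4, Lemma 3.1] give the following largest finite horizons.

| $\delta$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|---|
| horizon | 10 | 28 | 44 | 58 | 70 | 80 | 88 | 94 | 98 | 19 |

**Example 6.1.** Let $n=3$ and $\delta=2$ in Section 3.2. Submodels 2 and 4 act as $e_2\to e_3\to e_1\to0$ with $C=e_1^T$. Submodels 1 and 3 act as $e_3\to e_1\to e_2\to0$ with $C=e_2^T$. The trajectory below shows that order $7$ is needed, compared with $2n-1=5$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\varphi(k)$ | 4 | 3 | 3 | 2 | 2 | 1 | 1 |
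| $x(k)$ | $e_2$ | $e_3$ | $e_1$ | $e_2$ | $e_3$ | $e_1$ | $e_2$ |
| $y(k)$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

**Example 6.2.** Two submodels already give quadratic growth. Let $n=2\delta$. For $1\le i\le\delta$, use the heights
$$\pi_1(2i-1)=i,\quad\pi_1(2i)=\delta+i,\qquad\pi_2(2i-1)=\delta+i-1,\quad\pi_2(2i)=i,$$
except that $\pi_2(n)=n$. Both permutations satisfy (4), so the zero gains are deadbeat. We have $A_1^\delta e_{2i}=e_{2i-1}$, and $A_2^\delta e_{2i+1}=e_{2i}$ for $i<\delta$. Alternating runs of length $\delta$ carry $e_n$ to $e_1$. The horizon therefore exceeds $n(n-1)/2$.

## 7 Conclusions

This paper found the limits of the mode-dependent deadbeat transformation in two directions. Below dwell time $n$, the largest finite horizon is $(2\delta-1)n-\delta(\delta-1)$. From dwell time $n$ onward, the best approximation ratio attainable in polynomial time for multi-output systems is $3/2$, unless $\mathrm P=\mathrm{NP}$. Existence of the gains becomes $\exists\mathbb R$-complete once a dwell time $\delta\ge2$ is one sample short of the largest observability index. Admissibility is preserved when a product is reversed, so these results also hold for mode-dependent deadbeat state feedback.

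Theorem 3.1(a) and the hardness results do not cover gains that depend on past switches. We leave open the exact worst-case horizon for a fixed number of submodels, and the complexity of the design for a fixed number of outputs greater than one.

## Appendix A

*Proof of Lemma 3.1.* Put $V_0=\mathbb R^n$ and
$$V_{i+1}=\sum_l\sum_{m=\delta}^{2\delta-1}N_l^mV_i.$$
These spaces decrease. Any product of the powers appearing here is admissible, so for deadbeat gains the spaces reach $\{0\}$. In a basis adapted to them, listed from the smallest space upward, these powers are strictly upper triangular. Every higher power is a product of them.

Conversely, suppose that the basis exists. Each $N_l$ is then nilpotent, so all runs of a nonzero product are shorter than $n$. A product of $n$ strictly upper triangular matrices is zero. Hence a nonzero admissible product has at most $n-1$ interior runs, and its length is bounded. ∎

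## Appendix B

*Proof of Lemma 3.2.* Put $t=s-s'\ge1$. We derive four bounds.

1. If $m\ge(t+1)\delta$, then $N^m$ lowers the level at least $t+1$ times. Hence $m\le(t+1)\delta-1$.
2. Since $N$ is nilpotent and $N^m\ne0$, we have $m\le n-1$.
3. The $m-\delta+2$ vectors $v,N^\delta v,N^{\delta+1}v,\dots,N^mv$ are independent and lie in $F_s$. Hence $m\le s+\delta-2$.
4. Let $\psi$ be the coordinate functional of index $s'$. Since $\psi N^mv\ne0$, the $m-\delta+2$ functionals $\psi,\psi N^\delta,\psi N^{\delta+1},\dots,\psi N^m$ are independent. They vanish on $F_{s'-1}$. Hence $m-\delta+2\le n-s'+1$, that is, $m\le n-s+\delta+(t-1)$.

Subtracting $(t-1)\delta$ from each bound and using (2) gives $m-(t-1)\delta\le\omega_s$. Each of the $t-1$ numbers $\omega_{s'+1},\dots,\omega_{s-1}$ is at least $\delta$, and the claim follows. ∎

## Appendix C

*Proof of Lemma 4.1.* For $b=t,t-1,\dots,1$, extend a basis of $W_b$ in two stages. First add vectors of $W_{b-1}\cap\ker C_l$ to obtain a basis of $W_b+(W_{b-1}\cap\ker C_l)$. Then complete it to a basis of $W_{b-1}$.

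The first stage adds $\dim(W_{b-1}\cap\ker C_l)-\dim(W_b\cap\ker C_l)$ vectors. Over all $b$, the first-stage vectors therefore form a basis of $\ker C_l$. Let $N_l$ equal $A_l$ on them and zero on the other basis vectors. Then $N_l$ agrees with $A_l$ on $\ker C_l$ and maps $W_{b-1}$ into $W_b$. ∎

## Appendix D

*Proof of Lemma 5.1.* We use a version of von Staudt's encoding of arithmetic by incidences. Take the basis vectors $\varepsilon_1,\varepsilon_2$, and two more basis vectors $x',x''$ for each variable $x$ of (7). With $W=[w_1\ w_2]^T$, condition (9) requires $W\alpha$ to be a multiple of $W\beta$ for every pair $(\alpha,\beta)$.

The three pairs
$$(x',\varepsilon_1),\qquad(x'',\varepsilon_2),\qquad(x'+x'',\varepsilon_1+\varepsilon_2)$$
express exactly that $Wx'=(x,0)^T$ and $Wx''=(0,x)^T$ for some real $x$. Include them for every variable. The three kinds of equations in (7) are then expressed, respectively, by
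$$(x'+\varepsilon_2,\ \varepsilon_1+\varepsilon_2),\qquad(x'+y'+z'',\ \varepsilon_1+\varepsilon_2),\qquad(x'+z'',\ \varepsilon_1+y'').$$
For example, the last pair says that $(x,z)$ is a multiple of $(1,y)$. In every pair, $\beta\ne0$ and only $\alpha$ involves a singly primed vector, so the two are independent. ∎

## Appendix E

*Proof of Lemma 5.2.* Put $M'=\operatorname{span}\{\varepsilon_3,\dots,\varepsilon_r\}$ and $Z'=JM'$.

**A solution gives horizon at most $2h+4$.** Let $\lambda_j,w_1,w_2$ satisfy (9). Note that $w_i-\varepsilon_i\in M'$. Extend the arrows to matrices $N$ as follows.

- For Type I, let $N$ vanish on $M\oplus Z$.
- For Type II, choose $b_j\in M$ with $\alpha_j^Tb_j=0$ and $\beta_j^Tb_j=1$. Put $Nb_j=-\lambda_je_0$, and let $N$ vanish on $Z$ and $e_{2h}$. For $v\in M$ we then have $Nv\in\big((\alpha_j-\lambda_j\beta_j)^Tv\big)e_0+Z$. In particular, $Nw_1,Nw_2\in Z$.
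- For Type III, let $N$ vanish on $Z'$ and $e_{2h}$, and put
$$Ne_{h-1}=w_1,\quad Nz_1=\varepsilon_1-w_1,\quad N\varepsilon_1=w_2,\quad Nz_2=\varepsilon_2-w_2.$$
Then $NZ\subseteq M'$, $NM'=Z'$, $Nw_1\in w_2+Z'$, and $Nw_2\in e_h+Z'$.

Following the chains shows that every one of these matrices satisfies
$$\begin{gathered}N^{2h+3}=0,\qquad N^3Z=\{0\},\qquad N^{h+3}w_1=N^{h+2}w_2=0,\\ N^{2h+3-s}e_s=0\ \ (\text{all }s),\qquad N^{2h+2-s}e_s=0\ \ (s\ge h).\end{gathered}\tag{10}$$

For $b\ge2$, the range of $N^b$ lies in the span of the following vectors.

- Type I: the $e_s$ with $s\ge b$, and $Z$ if $b\le2h+1$.
- Type II: the $e_s$ with $s\ge b-1$.
- Type III: the $e_s$ with $b\le s<h$; $w_1$ if $b\le h$; $w_2$ if $b\le h+1$; $Z'$ if $b\le h+2$; and the $e_s$ with $s\ge\max\{h,b-2\}$.

By (10), each listed vector is annihilated by $N_l^{2h+4-b}$ for every $l$. For $b\le1$, that power is itself zero. Hence (5) gives $\tau^*\le2h+4$.

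**Horizon at most $3h+1$ gives a solution.** We use the following observation. Let $N$ be nilpotent and let $K$ be an $N$-invariant subspace with $N^qv\notin K$. Then
$$\sum_sc_sN^sv\in K\quad\Longrightarrow\quad c_0=\dots=c_q=0.\tag{11}$$
This is the independence of nonzero iterates, applied in the quotient by $K$.

Suppose that $\tau(G)\le3h+1$. In the Type I submodel of index $i$, we have $z_i=N^{2h+1}e_0$. By (5), $N_l^hZ=\{0\}$ for all $l$.

Let $N$ be the Type III matrix and put $K=\ker N^{h+1}$. Then $K\supseteq M'\oplus Z$. Write
$$(f_0,\dots,f_{2h+2})=(e_0,\dots,e_{h-1},\varepsilon_1,\varepsilon_2,e_h,\dots,e_{2h}).$$
These vectors form a basis of a complement of $M'\oplus Z$. Since $NZ\subseteq K$, the arrows give $N^se_0\equiv f_s\pmod K$. Moreover $N^{h+1}\varepsilon_2=e_{2h}\ne0$, so $f_{h+1}\notin K$. By (11), every vector of $K$ has zero coordinates along $f_0,\dots,f_{h+1}$, and in particular along $\varepsilon_1$ and $\varepsilon_2$.

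Let $\tilde w_1=N^he_0$ and $\tilde w_2=N^{h+1}e_0$, and let $w_1,w_2$ be their components in $M$. Since $\tilde w_i-\varepsilon_i\in K$, the first two entries of $w_1$ and $w_2$ are $(1,0)$ and $(0,1)$.

Now let $\hat N$ be the Type II matrix of index $j$, and put $\hat K=\ker\hat N^{2h+1}$. This space contains $M_j\oplus Z$. It contains $\tilde w_1,\tilde w_2$ by (5), because both lie in the range of $N^h$. It does not contain $a_j$, because $\hat N^{2h+1}a_j=e_{2h}$.

Take a linear combination of $\tilde w_1,\tilde w_2$ whose $M$-component $w$ satisfies $\beta_j^Tw=0$. Then $w-(\alpha_j^Tw)a_j\in M_j$. Since $e_s=\hat N^{s+1}a_j$, it follows that
$$(\alpha_j^Tw)a_j+\sum_{s\ge1}c_s\hat N^sa_j\in\hat K$$
for some coefficients $c_s$. By (11), $\alpha_j^Tw=0$.

On $\operatorname{span}\{w_1,w_2\}$, the functional $\alpha_j^T$ thus vanishes wherever $\beta_j^T$ does. It therefore equals $\lambda_j\beta_j^T$ there for some real $\lambda_j$, which is (9). ∎

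## Appendix F

*Proof of Lemma 5.3.*

**Deadbeat gains give a solution.** Take a basis from Lemma 3.1 and its levels. The order submodel of $(v,v')$ has $N^\delta v=v'$, so $\operatorname{lev}v'<\operatorname{lev}v$. All vectors of $U$ thus have level below $\operatorname{lev}o_1$, and $\operatorname{lev}o_1<\dots<\operatorname{lev}o_m\le n$. Since $\dim U=n-m$, it follows that
$$U=\{v:\operatorname{lev}v<\operatorname{lev}p_1\}.$$

Let $L=\{v:\operatorname{lev}v<\operatorname{lev}\xi\}$. This subspace of $U$ contains all the $s_i$. It meets $\operatorname{span}\{\varepsilon_1,\varepsilon_2\}$ only in zero, because $\operatorname{lev}\xi<\operatorname{lev}\varepsilon_1<\operatorname{lev}\varepsilon_2$. To obtain (8), it suffices to show that $L$ contains a vector $\alpha-\lambda\beta$ for each pair.

Let $N$ be the matrix of the pair submodel. For $a\ge\delta$,
$$N^ap_1\in U,\qquad N^a\xi\in L,\qquad N^as_1\in L.\tag{12}$$
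The arrows give
$$\alpha=N^\delta\xi+N^{2\delta-1}p_1,\qquad N\beta=N^\delta s_1,\qquad N\xi=q_1-N^\delta p_1.\tag{13}$$

Put $E_0=\operatorname{span}\{s_1,\dots,s_{\delta-1},\beta\}$ and $E=E_0\oplus\mathbb R\alpha$. By (12) and (13), $NE\subseteq U$. The vectors $\xi,v_1,\dots,v_{r-2}$ span a complement of $E$ in $U$. Modulo $U$, their images are the independent vectors $q_1,g_1,\dots,g_{r-2}$. Hence
$$E=\{v\in U:Nv\in U\}.$$
All the vectors in (12) therefore lie in $E$. In particular, $N\alpha$ and $N^\delta p_1$ lie in $E$, while $N\beta$ and $N^\delta\xi$ lie in $L\cap E$.

Suppose that $L\cap E\subseteq E_0$. Then $E_0$ and $E$ are both $N$-invariant. The induced map on the one-dimensional space $E/E_0$ is nilpotent, so $NE\subseteq E_0$. As $\delta\ge2$, we obtain
$$\alpha=N^\delta\xi+N^{\delta-1}(N^\delta p_1)\in E_0,$$
a contradiction. Thus $L$ meets $\alpha+E_0$. Since $L$ contains the $s_i$, it contains some $\alpha-\lambda\beta$.

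**A solution gives deadbeat gains.** By (8), some complement $L_0$ of $\operatorname{span}\{\varepsilon_1,\varepsilon_2\}$ in $M$ contains all $\alpha_j-\lambda_j\beta_j$. Use the ordered basis consisting of a basis of $L_0$ followed by
$$s_1,\dots,s_{\delta-1},\ \xi,\ \varepsilon_1,\ \varepsilon_2,\ o_1,\dots,o_m.$$

In an order submodel, $v$ and the intermediate chain members belong to this basis. Let $N$ follow the arrows on them and vanish on the other basis vectors. Then $Nv'=0$. Hence $N^{\delta+1}=0$, and $N^\delta$ annihilates every basis vector except $v$. It maps $v$ to $v'$, which is a combination of earlier basis vectors.

In the pair submodel with parameter $\lambda=\lambda_j$, extend the arrows by
$$Np_\delta=\lambda s_1,\qquad N\xi=q_1-\lambda s_1,\qquad N\alpha=N\beta=Ng_i=0.$$
For $a\ge\delta$, the power $N^a$ annihilates $M$ and all $s_i,q_i,g_i$. It maps each $p_i$ into $E_0\subseteq U$. Finally, $N^\delta\xi=\alpha-\lambda\beta\in L_0$ and $N^{\delta+1}\xi=0$.

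All powers with exponent at least $\delta$ are thus strictly upper triangular, and Lemma 3.1 applies. ∎
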